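# The Largest Constant Step Size of the Halpern-Type S-Iteration for Two Inverse Strongly Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The S-iteration process of Halpern-type of Sahu, Kumar and Wen approximates, in a Hilbert space, a fixed point of a nonexpansive mapping $S$ that solves two variational inequalities. These are governed by an $\alpha$- and a $\beta$-inverse strongly monotone mapping, and the step sizes are kept below $2\alpha$ and $2\beta$. We determine how large a step size can be when the step sizes and the averaging weight $\lambda$ are constant. For arbitrary $S$, the original bounds cannot be raised. For $S=I$, the first step sizes for which some second step size guarantees strong convergence on all solvable problems have supremum $\alpha\min\{(1+\lambda)/\lambda,\,4/(1-\lambda)\}$. In this case a step size $s$ can be used, with a suitable weight and second step size, if and only if $s<(3+\sqrt5)\alpha$. This exceeds the limit $4\alpha$ of arguments based on conical averagedness. The matching counterexamples are convex quadratic problems on a triangle.

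*2020 Mathematics Subject Classification.* Primary 47J25; Secondary 47H09, 47J20, 65K15

*Keywords.* Variational inequality; Inverse strongly monotone mapping; Averaged mapping; S-iteration process; Halpern iteration process; Sharp step size

## 1. Introduction

Projection methods are among the basic tools for the variational inequalities of Stampacchia [1]. Their convergence theorems usually restrict the step size so that each projected step is nonexpansive. When a method averages several such steps, it is natural to ask whether this restriction belongs to the method or only to its proof.

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$ and let $A:C\to H$. The problem $VI(C,A)$ is to

$$\text{find } x^*\in C \text{ such that } \langle Ax^*,x-x^*\rangle\ge 0 \text{ for all } x\in C. \tag{1}$$

We write $\Omega[VI(C,A)]$ for its solution set.

In 1967, Halpern [2] approximated fixed points of a nonexpansive mapping $S:C\to C$ by $x_{n+1}=\alpha_nu+(1-\alpha_n)Sx_n$. In 2005, Iiduka and Takahashi [3] combined this process with a projected step for an $\alpha$-inverse strongly monotone mapping $A$:

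$$x_{n+1}=\alpha_nu+(1-\alpha_n)SP_C(x_n-s_nAx_n),\qquad 0<s_n<2\alpha. \tag{2}$$

In 2011, Sahu [4] gave a Halpern-type version of the S-iteration process of Agarwal, O'Regan and Sahu [5]. In 2019, Sahu, Kumar and Wen [6] adapted it to two variational inequalities:

$$\begin{cases}x_{n+1}=\beta_nSP_C(x_n-s_nAx_n)+(1-\beta_n)SP_C(y_n-t_nBy_n),\\ y_n=\alpha_nf(x_n)+(1-\alpha_n)x_n.\end{cases} \tag{3}$$

Here $B$ is $\beta$-inverse strongly monotone and $f:C\to C$ is a contraction. They proved strong convergence to a point of $Fix(S)\cap\Omega[VI(C,A)]\cap\Omega[VI(C,B)]$ whenever this set is nonempty. Their parameters have bounded variation, $\beta_n,s_n,t_n$ stay in compact subsets of $(0,1)$, $(0,2\alpha)$, $(0,2\beta)$, and

**(C1)** $\{\alpha_n\}\subset(0,1)$, $\ \alpha_n\to0$ and $\sum_{n=1}^\infty\alpha_n=\infty$.

We study constant parameters $\beta_n=\lambda$, $s_n=s$, $t_n=t$, as in the numerical examples of [6], and put

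$$\sigma=\frac{s}{2\alpha},\qquad \tau=\frac{t}{2\beta}.$$

For arbitrary $S$, the conditions $\sigma<1$ and $\tau<1$ are necessary (Example 3.8). The question is therefore what the two variational inequalities themselves require. With $S=I$, the process is

$$\begin{cases}x_{n+1}=\lambda P_C(x_n-sAx_n)+(1-\lambda)P_C(y_n-tBy_n),\\ y_n=\alpha_nf(x_n)+(1-\alpha_n)x_n.\end{cases} \tag{4}$$

Call $(\lambda,\sigma,\tau)\in(0,1)\times(0,\infty)^2$ *admissible* if the following holds. For all $H,C,A,B,f$ as above with $F=\Omega[VI(C,A)]\cap\Omega[VI(C,B)]\neq\emptyset$, all $x_1\in C$ and all $\{\alpha_n\}$ satisfying (C1), the sequence (4) converges strongly to the unique $x^*\in F$ such that

$$\langle (I-f)x^*,x-x^*\rangle\ge0\ \text{ for all }x\in F. \tag{5}$$

Two lines of earlier work are close to this question. First, the relaxed forward-backward method allows $s<4\alpha$; see Latafat and Patrinos [7], Giselsson [8] and Bartz, Dao and Phan [9]. The rules for conically averaged mappings [9, Propositions 2.4 and 2.5] show that $\lambda P_C(I-sA)+(1-\lambda)P_C(I-tB)$ is averaged when

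$$\sigma,\tau<2\quad\text{and}\quad \frac{\lambda}{2-\sigma}+\frac{1-\lambda}{2-\tau}<1. \tag{6}$$

To our knowledge this is the widest range available for this mapping, and it forces $s<4\alpha/(1+\lambda)$. Second, when $A$ is the gradient of a convex function and both $B$ and the anchor are absent, Salzo [10] obtained weak convergence under $\lambda s<2\alpha$. This might suggest that $s$ can be arbitrarily large in (4) if $\lambda$ is small.

The purpose of this paper is to show that neither bound gives the answer. We prove that

$$\sup\{\sigma:(\lambda,\sigma,\tau)\text{ is admissible for some }\tau>0\}=\min\left\{\frac{1+\lambda}{2\lambda},\frac{2}{1-\lambda}\right\}. \tag{7}$$

Beyond the first term the process can oscillate with period two. Beyond the second it can remain at a point that solves neither variational inequality. When $\lambda$ is also free, the usable step sizes are exactly $0<s<(3+\sqrt5)\alpha$. We obtain convergence from a theorem in which the second projected step is replaced by an arbitrary averaged mapping. For that process we find the whole parameter region, up to its boundary.

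In the new range, the distance to a solution can increase even without the anchor, so we use a Lyapunov function built on an extrapolated iterate. Comparing projection inequalities at consecutive times is the idea behind the multipliers of Zames and Falb [11] and the off-by-one inequalities of Lessard, Recht and Packard [12]. A Bregman term like our $J_n$ occurs in the Lyapunov analysis of Abbas and Attouch [13].

## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence. A mapping $T:C\to H$ is

(i) *$\alpha$-inverse strongly monotone*, where $\alpha>0$, if $\langle Tx-Ty,x-y\rangle\ge\alpha\|Tx-Ty\|^2$ for all $x,y\in C$;

(ii) *nonexpansive* if it is $1$-Lipschitzian, and a *$k$-contraction* if it is $k$-Lipschitzian with $k<1$;

(iii) *$\mu$-averaged*, where $0<\mu<1$, if $T=(1-\mu)I+\mu N$ for a nonexpansive $N:C\to H$.

A mapping satisfying (i) is $1/\alpha$-Lipschitzian. Property (iii) is equivalent to

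$$2\langle w,x-y\rangle\ge\mu^{-1}\|w\|^2\ \text{ for all }x,y\in C,\quad\text{where } w=(I-T)x-(I-T)y. \tag{8}$$

**Lemma 2.1.** ([14]) *For $x\in H$ and $z\in C$, we have $z=P_Cx$ if and only if $\langle x-z,y-z\rangle\le0$ for all $y\in C$. In particular, $Fix(P_C(I-sA))=\Omega[VI(C,A)]$ for every $s>0$.*

**Lemma 2.2.** ([14]) *Let $N:C\to H$ be nonexpansive. Then $Fix(N)$ is closed and convex. If $x_n\in C$, $x_n\rightharpoonup x$ and $x_n-Nx_n\to0$, then $x\in Fix(N)$.*

**Lemma 2.3.** ([15]) *Let $V_n\ge0$ satisfy $V_n\le(1-c_n)V_{n-1}+c_n\omega_n$ for all large $n$, where $c_n\in[0,1]$, $\sum c_n=\infty$ and $\limsup\omega_n\le0$. Then $V_n\to0$.*

The next lemma is known; the constant in (i) comes from the composition rule of Ogura and Yamada [16]. We include a proof because our mappings are defined only on $C$.

**Lemma 2.4.** (i) *If $B$ is $\beta$-inverse strongly monotone and $\tau=t/(2\beta)\in(0,1)$, then $P_C(I-tB)$ is $1/(2-\tau)$-averaged.*

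(ii) *A convex combination, with positive weights, of finitely many $\mu_i$-averaged mappings $R_i$ is $(\max_i\mu_i)$-averaged. Its fixed point set is $\bigcap_iFix(R_i)$ whenever this intersection is nonempty.*

*Proof.* (i) Let $w$ be as in (8) for $T=P_C(I-tB)$, and put $g=t(Bx-By)$. Lemma 2.1 gives $\langle w-g,x-y-w\rangle\ge0$. Since $2\langle g,x-y\rangle\ge\|g\|^2/\tau$,

$$2\langle w,x-y\rangle\ge\tau^{-1}\|g\|^2-2\langle g,w\rangle+2\|w\|^2\ge(2-\tau)\|w\|^2.$$

(ii) The first assertion follows from (8) and the convexity of $\|\cdot\|^2$. Let $x$ be fixed by the combination and $q$ by every $R_i$. The points $R_ix$ lie in the ball with centre $q$ and radius $\|x-q\|$, and their weighted mean is $x$. By strict convexity, they all equal $x$. □

The following algebraic lemma is where the step size conditions enter the convergence proof.

**Lemma 2.5.** *Let $\lambda,\nu,\sigma>0$ satisfy*

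$$\rho:=\lambda+\nu<1,\qquad \theta_1:=1-\lambda\sigma-\nu>0,\qquad\theta_2:=\lambda+(2-\sigma)\nu>0.$$

*Put $M=\lambda+\nu\theta_1$ and $\gamma=(1-\rho)/M>0$. For $d,e,m\in H$, let*

$$\begin{aligned}\Phi(d,e,m)={}&\frac1\nu\|d-\lambda(m+\gamma e)\|^2-\|d\|^2-\lambda\sigma\|m\|^2+2\lambda\langle m,m+\gamma e\rangle\\&+\frac\lambda\nu\big(\|m-e\|^2-\|m-d\|^2\big).\end{aligned}$$

*Then $\Phi(d,e,m)$ is bounded below by a fixed positive multiple of $\|d\|^2+\|e\|^2+\|m\|^2$.*

*Proof.* Expansion gives

$$\nu\Phi=(1-\rho)\|d\|^2-2\lambda\gamma\langle d,e\rangle+(\lambda+\lambda^2\gamma^2)\|e\|^2-2\lambda(1-\gamma\rho)\langle m,e\rangle+\lambda\theta_2\|m\|^2.$$

We have $M=\rho(1-\rho)+\lambda\theta_2$, and so $1-\gamma\rho=\lambda\theta_2/M$. Hence

$$\nu\Phi=(1-\rho)\Big\|d-\frac\lambda Me\Big\|^2+\lambda\theta_2\Big\|m-\frac\lambda Me\Big\|^2+\frac{\lambda\nu\theta_1}{M}\|e\|^2.$$

All three coefficients are positive. □

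The last lemma supplies mappings for the counterexamples.

**Lemma 2.6.** *Let $p=(1,0)\in\mathbb R^2$, $\sigma>0$ and $-1<c<\sigma/2-1$. For $b\ne0$, put $z=(1+cb^2,b)$, and let $E_z$ be the closed half-plane bounded by the line $\mathbb Rz$ that contains $p$. If $|b|$ is small enough, there is a convex quadratic function whose gradient $G$ is $1/(2\sigma)$-inverse strongly monotone and satisfies*

$$P_C(p-Gp)=z\quad\text{and}\quad\Omega[VI(C,G)]=\{0\}$$

*for every closed convex set $C$ with $\{0,z\}\subset C\subset E_z$.*

*Proof.* Let $e=z/\|z\|$, and let $w$ be the unit vector with $E_z=\{x:\langle w,x\rangle\ge0\}$. Since

$$\|z\|=1+(c+\tfrac12)b^2+O(b^4),\qquad \langle p,e\rangle=1-\tfrac12b^2+O(b^4),$$

the number $\zeta=(\|z\|-\langle p,e\rangle)/(1-\langle p,e\rangle)$ tends to $2(c+1)$ as $b\to0$. Thus $0<\zeta<\sigma$ for small $|b|$.

Let $\Pi$ be the orthogonal projection onto $\mathbb R(p-e)$, so that $2\Pi p=p-e=-2\Pi e$. Define $Gx=2\zeta\Pi x+w$. This is the gradient of $\zeta\|\Pi x\|^2+\langle w,x\rangle$, and it is inverse strongly monotone with constant $1/(2\zeta)>1/(2\sigma)$.

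The vector $p-Gp=(1-\zeta)p+\zeta e-w$ has component $\|z\|$ along $e$ and component $(1-\zeta)\langle p,w\rangle-1<0$ along $w$. Its projection onto $E_z$ is therefore $z$, and so is its projection onto $C$.

Since $G0=w$, the origin solves $VI(C,G)$. Any solution $x$ satisfies $0\ge\langle Gx,x\rangle=2\zeta\|\Pi x\|^2+\langle w,x\rangle$. Hence $x\in\mathbb Re$ and $\Pi x=0$, which gives $x=0$. □

## 3. Main result

Let $A:C\to H$ be $\alpha$-inverse strongly monotone, $R:C\to C$ be $\mu$-averaged and $f:C\to C$ be a $k$-contraction.

**Algorithm 3.1.** (1) *Initialization: Choose $x_1\in C$, $\lambda\in(0,1)$, $s>0$ and $\{\alpha_n\}$ satisfying* (C1).

(2) *Iterative step: Compute*

$$\begin{cases}x_{n+1}=\lambda P_C(a_n-sAa_n)+(1-\lambda)Rb_n,\\ y_n=\alpha_nf(x_n)+(1-\alpha_n)x_n,\end{cases} \tag{9}$$

*where either $(a_n,b_n)=(x_n,y_n)$ for all $n$, or $(a_n,b_n)=(y_n,x_n)$ for all $n$.*

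With $\sigma=s/(2\alpha)$, we consider the conditions

**(C2)** $\lambda\sigma+(1-\lambda)\mu<1$;

**(C3)** $(\sigma-2)(1-\lambda)\mu<\lambda$.

**Remark 3.2.** *For $t<2\beta$, process (4) is the case $R=P_C(I-tB)$, $(a_n,b_n)=(x_n,y_n)$. The other choice of $(a_n,b_n)$ lets us exchange the roles of $A$ and $B$.*

**Theorem 3.3.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space, and let $A,R,f$ be as above with $F=\Omega[VI(C,A)]\cap Fix(R)\ne\emptyset$. If* (C2) *and* (C3) *hold, then the sequence generated by Algorithm 3.1 converges strongly to the unique $x^*\in F$ satisfying* (5).

*Proof.* By Lemmas 2.1, 2.2 and 2.4, $F$ is closed and convex, and (5) says that $x^*$ is the fixed point of the contraction $P_Ff$. After a translation, we may assume that $x^*=0$.

Write $R=(1-\mu)I+\mu N$ with $N$ nonexpansive, and put $\nu=(1-\lambda)\mu$. Then $\lambda+\nu<1$, and (C2) and (C3) are the remaining hypotheses of Lemma 2.5. Let $\gamma$ and $\Phi$ be given by that lemma. Set

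$$\varepsilon_n=y_n-x_n,\qquad z_n=P_C(a_n-sAa_n),\qquad u_n=z_n-a_n,\qquad r_n=Nb_n-b_n,$$

$$g_n=s(Aa_n-A0),\qquad v_n=-u_n-g_n,\qquad d_n=\lambda u_n+\nu r_n.$$

Then

$$x_{n+1}=x_n+d_n+\kappa\varepsilon_n, \tag{10}$$

where $\kappa=1-\lambda$ for the first choice of $(a_n,b_n)$ and $\kappa=\lambda$ for the second.

For any sequence $\{w_n\}$ of vectors or numbers and $n\ge2$, write

$$\tilde w_n=(1+\gamma)w_n-\gamma w_{n-1}.$$

Every quadratic form $Q$ satisfies

$$Q(\tilde w_n)=(1+\gamma)Q(w_n)-\gamma Q(w_{n-1})+\gamma(1+\gamma)Q(w_n-w_{n-1}). \tag{11}$$

The positive constants $\delta,K_1,K_2,\dots$ below do not depend on $n$. The proof has six steps.

**Step 1.** *There are numbers $W_n\ge0$ such that*

$$2\lambda\langle\tilde g_n,\tilde a_n\rangle+2\lambda\langle\tilde v_n,z_n\rangle-2\nu\langle\tilde r_n,\tilde b_n\rangle\ge\frac\lambda\sigma\|\tilde g_n\|^2+\nu\|\tilde r_n\|^2+\widetilde W_n. \tag{12}$$

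By inverse strong monotonicity, the form $Q(a,g)=2\langle g,a\rangle-\|g\|^2/\sigma$ is nonnegative at each pair $(a_n,g_n)$ and at differences of such pairs. With $G_n=Q(a_n,g_n)\ge0$, identity (11) gives

$$2\langle\tilde g_n,\tilde a_n\rangle\ge\sigma^{-1}\|\tilde g_n\|^2+\widetilde G_n.$$

Since $N$ is nonexpansive and $N0=0$, the same argument applies to the form $\|b\|^2-\|b+r\|^2$ and the pairs $(b_n,r_n)$. With $L_n=\|b_n\|^2-\|Nb_n\|^2\ge0$, it gives

$$-2\langle\tilde r_n,\tilde b_n\rangle\ge\|\tilde r_n\|^2+\widetilde L_n.$$

Next, $v_n-sA0=a_n-sAa_n-z_n$. By Lemma 2.1 and $0\in C$,

$$J_n:=\langle v_n-sA0,z_n\rangle=\max_{y\in C}\langle v_n-sA0,y\rangle\ge0.$$

Also $\langle A0,z_n\rangle\ge0$, because $0$ solves $VI(C,A)$. Therefore

$$\langle\tilde v_n,z_n\rangle=(1+\gamma)J_n-\gamma\langle v_{n-1}-sA0,z_n\rangle+s\langle A0,z_n\rangle\ge\widetilde J_n.$$

These three inequalities give (12) with $W_n=\lambda G_n+\nu L_n+2\lambda J_n$.

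**Step 2.** *Put*

$$\xi_n=x_{n+1}+\gamma d_n,\qquad h_n=u_n-(1+\gamma)d_n.$$

*For suitable $\delta$ and $K_1$, the numbers*

$$D_n=W_n+\delta(\|u_n\|^2+\|r_n\|^2),\qquad V_n=\|\xi_n\|^2+\frac\lambda\nu\|h_n\|^2+\gamma D_n+K_1\|\varepsilon_n\|^2$$

*satisfy*

$$V_n\le V_{n-1}-D_n+2\kappa\langle\varepsilon_n,\xi_n\rangle+2K_1\|\varepsilon_n\|^2. \tag{13}$$

Let $m_n=u_n-\gamma d_{n-1}$ and $e_n=u_n-u_{n-1}+d_{n-1}$. The definitions give

$$\tilde u_n=m_n+\gamma e_n,\qquad \nu\tilde r_n=\tilde d_n-\lambda\tilde u_n,\qquad h_n=m_n-\tilde d_n,\qquad h_{n-1}=m_n-e_n. \tag{14}$$

Using (10), we also have

$$\xi_n=\xi_{n-1}+\tilde d_n+\kappa\varepsilon_n,\qquad \tilde x_n=\xi_{n-1}+\gamma\kappa\varepsilon_{n-1},\qquad z_n-m_n=\xi_{n-1}+a_n-x_n. \tag{15}$$

Since $\tilde y_n=\tilde x_n+\tilde\varepsilon_n$, each of $\tilde a_n$, $\tilde b_n$ and $z_n-m_n$ lies within distance

$$\eta_n=(1+\gamma)(\|\varepsilon_n\|+\|\varepsilon_{n-1}\|)$$

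of $\xi_{n-1}$. Replace these three vectors by $\xi_{n-1}$ in (12). As $\lambda\tilde g_n+\lambda\tilde v_n-\nu\tilde r_n=-\tilde d_n$, we obtain

$$2\langle\tilde d_n,\xi_{n-1}\rangle\le2\lambda\langle\tilde v_n,m_n\rangle-\frac\lambda\sigma\|\tilde g_n\|^2-\nu\|\tilde r_n\|^2-\widetilde W_n+\mathcal E_n, \tag{16}$$

where $\mathcal E_n=2\eta_n(\|\tilde g_n\|+\|\tilde v_n\|+\|\tilde r_n\|)$. From $\tilde v_n=-\tilde u_n-\tilde g_n$,

$$2\langle\tilde v_n,m_n\rangle-\frac1\sigma\|\tilde g_n\|^2=\sigma\|m_n\|^2-2\langle\tilde u_n,m_n\rangle-\frac1\sigma\|\tilde g_n+\sigma m_n\|^2.$$

Insert this in (16), add $\|\tilde d_n\|^2$ to both sides and use (14). The result is

$$\|\xi_{n-1}+\tilde d_n\|^2+\frac\lambda\nu\|h_n\|^2\le\|\xi_{n-1}\|^2+\frac\lambda\nu\|h_{n-1}\|^2-\Psi_n-\widetilde W_n+\mathcal E_n, \tag{17}$$

where

$$\Psi_n=\Phi(\tilde d_n,e_n,m_n)+\frac\lambda\sigma\|\tilde g_n+\sigma m_n\|^2.$$

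The vectors $\tilde u_n,\tilde r_n,\tilde g_n,\tilde v_n$ are fixed linear combinations of $\tilde d_n,e_n,m_n$ and $\tilde g_n+\sigma m_n$. By Lemma 2.5, there is therefore $\delta>0$ with

$$\Psi_n\ge2\delta\big(\|\tilde u_n\|^2+\|\tilde r_n\|^2+\|\tilde g_n\|^2+\|\tilde v_n\|^2\big).$$

With $K_1=6(1+\gamma)^2/\delta$, Young's inequality gives

$$\mathcal E_n\le\delta\big(\|\tilde r_n\|^2+\|\tilde g_n\|^2+\|\tilde v_n\|^2\big)+K_1\big(\|\varepsilon_n\|^2+\|\varepsilon_{n-1}\|^2\big).$$

By (11) for $Q=\|\cdot\|^2$, we have $\widetilde W_n+\delta(\|\tilde u_n\|^2+\|\tilde r_n\|^2)\ge\widetilde D_n$. Hence

$$-\Psi_n-\widetilde W_n+\mathcal E_n\le-(1+\gamma)D_n+\gamma D_{n-1}+K_1\big(\|\varepsilon_n\|^2+\|\varepsilon_{n-1}\|^2\big).$$

Finally, (15) gives $\|\xi_n\|^2\le\|\xi_{n-1}+\tilde d_n\|^2+2\kappa\langle\varepsilon_n,\xi_n\rangle$. The last two inequalities and (17) yield (13).

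**Step 3.** *There are $c,K_3>0$ such that, for all large $n$,*

$$(1+c\alpha_n)V_n\le V_{n-1}+\alpha_n\omega_n,\quad\text{where }\ \omega_n=2\kappa\langle f(0),x_n\rangle-\frac{D_n}{4\alpha_n}+K_3\alpha_n. \tag{18}$$

We have $\xi_n=x_n+(1+\gamma)d_n+\kappa\varepsilon_n$, and $\|d_n\|^2$ and $\|h_n\|^2$ are at most constant multiples of $D_n$. Thus, for a sufficiently large $K_2$,

$$\|x_n\|^2\le K_2V_n,\qquad V_n\le K_2\big(\|x_n\|^2+D_n+\|\varepsilon_n\|^2\big), \tag{19}$$

and, by (13) and Young's inequality,

$$V_n\le V_{n-1}-\tfrac12D_n+2\kappa\langle\varepsilon_n,x_n\rangle+K_2\|\varepsilon_n\|^2. \tag{20}$$

Since $\varepsilon_n=\alpha_n(f(x_n)-x_n)$,

$$\langle\varepsilon_n,x_n\rangle\le\alpha_n\big(\langle f(0),x_n\rangle-(1-k)\|x_n\|^2\big),\qquad\|\varepsilon_n\|\le\alpha_n\big(\|f(0)\|+2\|x_n\|\big).$$

Put $c=\kappa(1-k)/K_2$. From (19), for some $K_3$,

$$-2\kappa(1-k)\|x_n\|^2\le-2cV_n+2D_n+2\|\varepsilon_n\|^2,\qquad (K_2+2)\|\varepsilon_n\|^2\le K_3\alpha_n^2(1+V_n).$$

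Substitution in (20) proves (18) whenever $\alpha_n\le\min\{1/8,c/K_3\}$.

**Step 4.** *$\{x_n\}$ is bounded.*

By (19) and Young's inequality, $\omega_n\le\frac c2V_n+K_4$. So (18) gives $(1+\frac c2\alpha_n)V_n\le V_{n-1}+K_4\alpha_n$, and hence $V_n\le\max\{V_{n-1},2K_4/c\}$ for large $n$. The claim follows from (19).

**Step 5.** *$\limsup_{n\to\infty}\omega_n\le0$.*

Suppose that $\omega_n\ge\epsilon>0$ along a subsequence. By Step 4, we may assume that $x_n\rightharpoonup\bar x$ along it. All limits in this step refer to this subsequence.

The definition of $\omega_n$ shows that $D_n/\alpha_n$ is bounded, so $u_n\to0$ and $r_n\to0$. Since $\varepsilon_n\to0$, the points $a_n,b_n,z_n$ also converge weakly to $\bar x$. Lemma 2.2 gives $\bar x\in Fix(N)=Fix(R)$.

By Lemma 2.1,

$$z_n=P_C\Big(z_n+\frac\alpha s(a_n-sAa_n-z_n)\Big)=P_C\Big(z_n-\frac\alpha su_n-\alpha Aa_n\Big).$$

It follows that

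$$\|z_n-P_C(z_n-\alpha Az_n)\|\le\Big(\frac\alpha s+1\Big)\|u_n\|\to0.$$

The mapping $P_C(I-\alpha A)$ is nonexpansive, so Lemma 2.2 gives $\bar x\in\Omega[VI(C,A)]$. Thus $\bar x\in F$, and (5) gives $\langle f(0),\bar x\rangle\le0$. This contradicts $\omega_n\ge\epsilon$.

**Step 6.** *$x_n\to0$.*

With $c_n=c\alpha_n/(1+c\alpha_n)$, inequality (18) reads $V_n\le(1-c_n)V_{n-1}+c_n\omega_n/c$. By (C1), Step 5 and Lemma 2.3, $V_n\to0$. Now (19) completes the proof. □

We turn to the counterexamples. Each of them works with $\alpha_n=a/n$ for small $a>0$, so the bounded variation condition of [6] would not exclude them.

**Example 3.4** (A stationary point that is not a solution). Suppose that $(1-\lambda)\sigma+\lambda\tau>2$. Put

$$\omega=\frac2{(1-\lambda)\sigma+\lambda\tau}\in(0,1),\qquad c_1=\frac{\omega\sigma}2-1,\qquad c_2=\frac{\omega\tau}2-1,$$

so that $(1-\lambda)c_1+\lambda c_2=0$. For small $\epsilon>0$, define

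$$z_1=\big(1+c_1(1-\lambda)^2\epsilon^2,\ (1-\lambda)\epsilon\big),\qquad z_2=\big(1+c_2\lambda^2\epsilon^2,\ -\lambda\epsilon\big). \tag{21}$$

Then $\lambda z_1+(1-\lambda)z_2=p=(1,0)$. Consequently the triangle $C$ with vertices $0,z_1,z_2$ contains $p$ and lies in $E_{z_1}\cap E_{z_2}$.

Apply Lemma 2.6 to $(\sigma,c_1,z_1)$ and $(\tau,c_2,z_2)$ to obtain mappings $G_1$ and $G_2$. Then $A=G_1/s$ and $B=G_2/t$ are $\alpha$- and $\beta$-inverse strongly monotone, and

$$\Omega[VI(C,A)]=\Omega[VI(C,B)]=\{0\},\qquad P_C(p-sAp)=z_1,\qquad P_C(p-tBp)=z_2.$$

With $f\equiv p$ and $x_1=p$, process (4) gives $x_n=p$ for all $n$, whatever $\{\alpha_n\}$ is.

**Example 3.5** (An orbit of period two). Suppose that $\lambda\sigma+(1-\lambda)/2>1$, that is, $\lambda(2\sigma-1)>1$. Choose $\varphi\in(0,\pi/4)$ with

$$\Lambda:=\lambda(2\sigma-1)\cos2\varphi>1.$$

Let $C$ be the triangle with vertices $0$ and $e_\pm=(\pm\cos\varphi,\sin\varphi)$, and put

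$$Ax=\frac x\alpha,\qquad Bx=\Big(0,\frac1{t\sin\varphi}\Big).$$

Both variational inequalities have the unique solution $0$. For $x,y\in C$ we have $\langle y,x\rangle\le\|x\|\le\langle tBy,x\rangle$. Thus $P_C(y-tBy)=0$ for all $y\in C$.

For $r\ge1/\cos2\varphi$, the relation $\langle e_+,e_-\rangle=-\cos2\varphi$ gives

$$\langle-re_+-e_-,\,0-e_-\rangle=1-r\cos2\varphi\le0,$$
$$\langle-re_+-e_-,\,e_+-e_-\rangle=(1-r)(1+\cos2\varphi)\le0.$$

Hence $P_C(-re_+)=e_-$, and by symmetry $P_C(-re_-)=e_+$. Since $I-sA=-(2\sigma-1)I$, the sequence (4) with $x_1=\lambda e_+$ alternates between $\lambda e_+$ and $\lambda e_-$, for every $f$ and $\{\alpha_n\}$.

The same orbit occurs if the $A$-step is taken from $y_n$ and the $B$-step from $x_n$, provided that $f=0$ and $\alpha_n\le1-1/\Lambda$. Exchanging $A$ and $B$, we see that (4) can also fail when $\lambda/2+(1-\lambda)\tau>1$.

**Example 3.6** (Linear instability). Let $C=H=\mathbb R$, $Ax=x/\alpha$, $Bx=x/\beta$, $f=0$ and $x_1=1$. Then (4) becomes

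$$x_{n+1}=\big[1-2\big(\lambda\sigma+(1-\lambda)\tau\big)-\alpha_n(1-\lambda)(1-2\tau)\big]x_n.$$

If $\lambda\sigma+(1-\lambda)\tau>1$ and $\sup_n\alpha_n$ is small, every factor is below $-1$, so $x_n\not\to0$. With $R=(1-2\mu)I$ in place of $I-tB$, the same argument shows that both versions of Algorithm 3.1 can fail when $\lambda\sigma+(1-\lambda)\mu>1$.

**Example 3.7** (Sharpness of (C3)). Suppose that $(\sigma-2)(1-\lambda)\mu>\lambda$. Choose

$$\frac{\lambda}{2(1-\lambda)\mu}<c_1<\frac\sigma2-1,\qquad c_2=-\frac{1-\lambda}\lambda c_1<-\frac1{2\mu}.$$

Define $z_1,z_2$ by (21), so that again $\lambda z_1+(1-\lambda)z_2=p$. Take $C=E_{z_1}$ and $A=G/s$, with $G$ given by Lemma 2.6 for $(\sigma,c_1,z_1)$.

The point $\bar w=p+(z_2-p)/\mu$ lies in $C$, because $z_2-p$ is a positive multiple of $p-z_1$. For small $\epsilon$,

$$\|\bar w\|^2=1+\Big(\frac{2c_2}\mu+\frac1{\mu^2}\Big)\lambda^2\epsilon^2+O(\epsilon^4)<1.$$

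So $Rx=(1-\mu)x+\mu\|x\|\bar w$ is a $\mu$-averaged mapping of $C$ into itself, with $R0=0$ and $Rp=z_2$. Here $F=\{0\}$, but Algorithm 3.1 with $f\equiv p$ and $x_1=p$ stays at $p$.

Examples 3.6 and 3.7 show that Theorem 3.3 fails as soon as either (C2) or (C3) is strictly reversed.

**Example 3.8** (Arbitrary $S$). Let $s\ge2\alpha$, $C=H=\mathbb R$, $Sx=|x|$, $Ax=2x/s$ and $B=0$. Then $A$ is $\alpha$-inverse strongly monotone, and the only common solution is $0$. With $f\equiv1$, $x_1=1$ and $s_n=s$, process (3) gives $x_n=1$ for all $n$. The case $t\ge2\beta$ is the same with $A$ and $B$ exchanged.

We now apply these results to (4). Put

$$\chi(r)=\begin{cases}1/(2-r)&\text{if }0<r\le1,\\ r&\text{if }r\ge1.\end{cases}$$

**Theorem 3.9.** *Let $\lambda\in(0,1)$ and $\sigma,\tau>0$.*

(i) *The triple $(\lambda,\sigma,\tau)$ is admissible if*

$$(1-\lambda)\sigma+\lambda\tau<2\quad\text{and}\quad\lambda\chi(\sigma)+(1-\lambda)\chi(\tau)<1. \tag{22}$$

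(ii) *If the triple is admissible, then*

$$(1-\lambda)\sigma+\lambda\tau\le2\quad\text{and}\quad\lambda\max\{\sigma,\tfrac12\}+(1-\lambda)\max\{\tau,\tfrac12\}\le1. \tag{23}$$

*Proof.* (i) The second inequality in (22) forces $\tau<1$ or $\sigma<1$. If $\tau<1$, then $R=P_C(I-tB)$ is $\mu$-averaged with $\mu=1/(2-\tau)$, by Lemma 2.4. Condition (C3) is then the first inequality in (22). Condition (C2) follows from the second, since $\sigma\le\chi(\sigma)$. Thus Theorem 3.3 applies. If $\sigma<1$, exchange $(A,s,\lambda)$ with $(B,t,1-\lambda)$ and use the second version of Algorithm 3.1.

(ii) The first inequality follows from Example 3.4, and the second from Examples 3.5 and 3.6. □

**Theorem 3.10.** *For process (4), the following hold.*

(i) *Formula (7) holds for every $\lambda\in(0,1)$. If $\sigma>0$ is below its right-hand side, then $(\lambda,\sigma,\tau)$ is admissible for all sufficiently small $\tau>0$.*

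(ii) *A step size $s>0$ occurs in an admissible triple if and only if $s<(3+\sqrt5)\alpha$. The weight $\lambda=\sqrt5-2$ serves for all such $s$. Likewise, $t>0$ occurs in an admissible triple if and only if $t<(3+\sqrt5)\beta$.*

*Proof.* (i) By (23), every admissible triple satisfies

$$\sigma\le\frac{1+\lambda}{2\lambda}\quad\text{and}\quad\sigma<\frac2{1-\lambda}. \tag{24}$$

Conversely, let $\sigma$ be strictly below both bounds. Then $\chi(\sigma)\le\max\{1,\sigma\}<(1+\lambda)/(2\lambda)$. Since $\chi(\tau)\to1/2$ as $\tau\to0$, condition (22) holds for small $\tau$.

(ii) The first bound in (24) decreases with $\lambda$, and the second increases. They agree when $1-\lambda^2=4\lambda$, that is, at $\lambda=\sqrt5-2$. Their common value is $(3+\sqrt5)/2$. Hence (24) implies $\sigma<(3+\sqrt5)/2$, and (i) gives the converse. The assertion for $t$ follows because (22) and (23) are invariant under $(\lambda,\sigma,\tau)\mapsto(1-\lambda,\tau,\sigma)$. □

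Table 1 compares the bounds. The weight $1/3$ is the one used in the examples of [6].

**Table 1:** Supremum of the permitted values of $s/\alpha$ for $S=I$, with $t>0$ free.

| $\lambda$ | Conditions of [6] | Condition (6) | Exact value |
|---|---|---|---|
| $1/2$ | $2$ | $8/3$ | $3$ |
| $1/3$ | $2$ | $3$ | $4$ |
| $\sqrt5-2$ | $2$ | $1+\sqrt5$ | $3+\sqrt5$ |
| $1/10$ | $2$ | $40/11$ | $40/9$ |

**Remark 3.11.** Theorem 3.10 cannot be obtained by showing that the iteration mapping is quasi-nonexpansive. Let $\sigma>2-\lambda$, and apply Lemma 2.6 with $-\lambda/2<c<\sigma/2-1$. Take $C=E_z$, $A=G/s$ and $B=0$. The only common solution is $0$, yet for small $b\neq0$,

$$\|\lambda P_C(p-sAp)+(1-\lambda)P_C(p-tBp)\|^2=1+\lambda(2c+\lambda)b^2+O(b^4)>\|p\|^2.$$

## 4. Consequences

Example 3.8 depends on applying $S$ after the long step. If $S$ is moved into the other branch, the full problem of [6] can be solved with long steps.

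**Theorem 4.1.** *Let $A,B:C\to H$ be $\alpha$- and $\beta$-inverse strongly monotone, $S:C\to C$ be nonexpansive and $f:C\to C$ be a contraction. Suppose that $F=Fix(S)\cap\Omega[VI(C,A)]\cap\Omega[VI(C,B)]\neq\emptyset$, that $\tau<1$, and that* (C1) *and* (22) *hold. Then, for every $x_1\in C$, the sequence*

$$\begin{cases}x_{n+1}=\lambda P_C(x_n-sAx_n)+\dfrac{1-\lambda}4\big(2P_C(y_n-tBy_n)+y_n+Sy_n\big),\\[4pt] y_n=\alpha_nf(x_n)+(1-\alpha_n)x_n\end{cases}$$

*converges strongly to the solution $x^*\in F$ of* (5). *In particular, any $0<s<(3+\sqrt5)\alpha$ is allowed when $\lambda=\sqrt5-2$ and $t$ is small enough.*

*Proof.* By Lemma 2.4, the mean $R$ of $P_C(I-tB)$ and $(I+S)/2$ is $1/(2-\tau)$-averaged, and $Fix(R)=\Omega[VI(C,B)]\cap Fix(S)$. Conditions (C2) and (C3) follow as in Theorem 3.9. Apply Theorem 3.3. □

**Corollary 4.2.** *Let $\ell\ge2$. Let $A,B_2,\dots,B_\ell:C\to H$ be inverse strongly monotone with constants $\alpha,\beta_2,\dots,\beta_\ell$, and suppose that their variational inequalities have a nonempty common solution set $F$. With $f$, $x_1$, $\alpha_n$ and $y_n$ as in Algorithm 3.1, and with positive step sizes, let*

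$$x_{n+1}=\frac1\ell\Big(P_C(x_n-sAx_n)+\sum_{i=2}^\ell P_C(y_n-t_iB_iy_n)\Big),\qquad s^*=\alpha\min\Big\{\ell+1,\frac{4\ell}{\ell-1}\Big\}.$$

*If $s<s^*$ and all $t_i/\beta_i$ are sufficiently small, then $\{x_n\}$ converges strongly to the solution $x^*\in F$ of* (5). *If $s>s^*$, then for any choice of the $t_i$ there are data in $\mathbb R^2$ for which it does not.*

*Proof.* For the first assertion, take $\lambda=1/\ell$ and let $R$ be the mean of the mappings $P_C(I-t_iB_i)$. By Lemma 2.4, $R$ is $\mu$-averaged with $\mu\to1/2$ as $\max_it_i/\beta_i\to0$, and $\Omega[VI(C,A)]\cap Fix(R)=F$. Thus Theorem 3.3 applies. For the second, use Example 3.4 or 3.5 with $\lambda=1/\ell$ and $\tau=\min_it_i/(2\beta_i)$, and put $B_i=(t/t_i)B$. □

## 5. Conclusion

For constant parameters, the step size bounds of Sahu, Kumar and Wen are optimal when $S$ is an arbitrary nonexpansive mapping. When $S=I$, the first step size can be raised to any value below $(3+\sqrt5)\alpha$, and no further, by a suitable choice of the weight and the second step size. Formula (7) gives the corresponding supremum for each weight. For an arbitrary averaged second branch, (C2) and (C3) describe the convergence region up to its boundary.

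We have not classified every triple $(\lambda,\sigma,\tau)$. Apart from cases of equality, (22) and (23) differ in that $\chi(r)$ replaces $\max\{r,1/2\}$. These functions agree for $r\ge1$ and in the limit $r\to0$, and they differ by at most $1/6$ in between. Variable weights and step sizes are not treated here.

## References

[1] G. Stampacchia, Formes bilinéaires coercitives sur les ensembles convexes, C. R. Acad. Sci. Paris 258 (1964) 4413–4416.

[2] B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967) 957–961.

[3] H. Iiduka and W. Takahashi, Strong convergence theorems for nonexpansive mappings and inverse-strongly monotone mappings, Nonlinear Anal. 61 (2005) 341–350.

[4] D. R. Sahu, Applications of the S-iteration process to constrained minimization problems and split feasibility problems, Fixed Point Theory 12 (2011) 187–204.

[5] R. P. Agarwal, D. O'Regan and D. R. Sahu, Iterative construction of fixed points of nearly asymptotically nonexpansive mappings, J. Nonlinear Convex Anal. 8 (2007) 61–79.

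[6] D. R. Sahu, A. Kumar and C.-F. Wen, S-iteration process of Halpern-type for common solutions of nonexpansive mappings and monotone variational inequalities, Filomat 33:6 (2019) 1727–1746.

[7] P. Latafat and P. Patrinos, Asymmetric forward-backward-adjoint splitting for solving monotone inclusions involving three operators, Comput. Optim. Appl. 68 (2017) 57–93.

[8] P. Giselsson, Nonlinear forward-backward splitting with projection correction, SIAM J. Optim. 31 (2021) 2199–2226.

[9] S. Bartz, M. N. Dao and H. M. Phan, Conical averagedness and convergence analysis of fixed point algorithms, J. Global Optim. 82 (2022) 351–373; arXiv:1910.14185.

[10] S. Salzo, The variable metric forward-backward splitting algorithm under mild differentiability assumptions, SIAM J. Optim. 27 (2017) 2153–2181.

[11] G. Zames and P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, SIAM J. Control 6 (1968) 89–108.

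[12] L. Lessard, B. Recht and A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, SIAM J. Optim. 26 (2016) 57–95.

[13] B. Abbas and H. Attouch, Dynamical systems and forward-backward algorithms associated with the sum of a convex subdifferential and a monotone cocoercive operator, Optimization 64 (2015) 2223–2252.

[14] H. H. Bauschke and P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, Cham, 2017.

[15] H. K. Xu, An iterative approach to quadratic optimization, J. Optim. Theory Appl. 116 (2003) 659–678.

[16] N. Ogura and I. Yamada, Non-strictly convex minimization over the fixed point set of an asymptotically shrinking nonexpansive mapping, Numer. Funct. Anal. Optim. 23 (2002) 113–137.
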